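# Selecting Between Two Non-Nested Approximate Abstractions Can Take $|S|/\log|S|$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When candidate state abstractions are successive refinements, one can choose among them from batch data with a loss bound that does not depend on the number $|S|$ of primitive states. We determine the cost of dropping the refinement assumption. Suppose that $n$ transitions come from an unknown distribution, and that loss is measured from start distributions with concentrability at most $C$. We show that the approximation error of the best candidate must be multiplied by order $HC\sqrt{|S|/(n\log n)}$, where $H$ is the effective horizon, until the loss reaches order $H$. This holds for two candidates with three abstract states each, provided $H\ge2$, $C\ge50$ and $|S|\gtrsim n\log n$. A simple algorithm attains the same factor for arbitrary candidates, up to additive estimation terms. For fixed approximation error and a suitable fixed target loss, the sample complexity is therefore $\Theta(|S|/\log|S|)$. A lower bound linear in $|S|$, up to polynomial factors in $H$, persists with a known start state and as many as $2^{\sqrt H/20}$ complete trajectories from a uniformly random policy.

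## 1. Introduction

In this paper we ask how far the finite-sample theory of abstraction selection in reinforcement learning (RL) can be extended. An agent has a fixed dataset and a few candidate aggregations of a large state space. None of the candidates is exact, and their errors are unknown. The agent would like to do about as well as if it had been told which one is best.

Jiang, Kulesza & Singh (2015), henceforth JKS, showed that this is possible when one candidate refines the other. Their bound is the approximation error plus the estimation error of the better candidate, multiplied by a polynomial in the horizon. They proposed relaxing the refinement assumption as future work. They also suspected that the general problem is hard, since the known alternatives either scale with the primitive state space or are exponential in the horizon.

Later work has not settled this. Guarantees free of $|S|$ keep the nesting (Lee et al., 2022) or strengthen the coverage assumption (Xie & Jiang, 2021). Under ordinary concentrability, the strongest published lower bound that we know of is $|S|^{1/3}$, for choosing between two value functions of which one is exact (Foster et al., 2022). That leaves room for large savings over the primitive representation.

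We show that when the candidates are *approximate*, which is the case that motivated JKS, the worst-case saving is only logarithmic.

- **Lower bound (Theorem 1).** For i.i.d. transitions from an unknown distribution and $|S|\gtrsim n\log n$, every learner amplifies the best approximation error by order $HC\sqrt{|S|/(n\log n)}$, up to the trivial ceiling on loss.
- **Trajectories (Theorem 2).** A known start state and complete trajectories from a known policy do not remove the difficulty. No guarantee that is polynomial in the horizon and the concentrability can scale as $|S|^{1-c}$ for a constant $c>0$.
- **Matching algorithm (Theorem 3).** A weighted count of Bellman residuals at repeated states attains the factor of Theorem 1, including its logarithm, at the price of additive estimation terms.

The difficulty is that a small error on frequently sampled states can imitate a large error on rarely sampled ones. An exact candidate has no error with which to do this. An approximate candidate does, even if its error is uniformly small.

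Section 2 sets up the problem. Section 3 gives the lower bounds and Section 4 the algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Markov Decision Processes (MDPs)

We consider finite MDPs $M=\langle S,A,P,R,\gamma\rangle$ with rewards in $[0,1]$, and write $H=1/(1-\gamma)$. For $Q\in\mathbb R^{S\times A}$, let $V_Q(s)=\max_aQ(s,a)$ and
$$(BQ)(s,a)=R(s,a)+\gamma\langle P(s,a,\cdot),V_Q\rangle .$$
The normalized discounted state-action occupancy of a policy $\pi$ from a start distribution $\nu$ is $d^\pi_\nu$. Constants in $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ are absolute.

### 2.2. Abstractions for Model-Based RL

**Data.** As in JKS, a dataset $D$ consists of independent tuples $(s,a,r,s')$, with $(s,a)$ drawn from a fully supported distribution $p$. The learner does not know $p$.

**Model.** An abstraction $h$ maps $S$ onto a set $h(S)$. Averaging the rewards and abstract transition probabilities over each cell, with weights $p$, gives an abstract MDP. Let $\epsilon_R^h$ be the largest deviation of a primitive pair's reward from its cell average. Let $\epsilon_T^h$ be the largest $\ell_1$ deviation of its distribution over next abstract states. JKS define
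$$\mathrm{Appr}(h)=\epsilon^h_R+\frac{\gamma H\epsilon^h_T}{2},\qquad
\mathrm{Estm}(h,D,\delta)=H\sqrt{\frac{\log(2|h(S)||A|/\delta)}{2n^h(D)}},$$
where $n^h(D)$ is the smallest number of samples of any abstract state-action pair.

Let $Q_h$ be the optimal Q-function of the empirical abstract model, lifted to $S$. Let $B^h$ be $B$ followed by $p$-weighted averaging over cells. It is a $\gamma$-contraction, with fixed point $\bar Q_h$. We use two facts from JKS (their Lemma 3 and the proof of their Theorem 1). First, $\|BQ_h-B^hQ_h\|_\infty\le\mathrm{Appr}(h)$. Second, $\|Q_h-\bar Q_h\|_\infty\le H\,\mathrm{Estm}(h,D,\delta)$ with probability at least $1-\delta$. On that event,
$$\|BQ_h-Q_h\|_\infty\le \mathrm{Appr}(h)+2H\,\mathrm{Estm}(h,D,\delta).\tag{1}$$

### 2.3. Problem Statement

For a nested pair, JKS select a policy with
$$\|V^*-V^\pi\|_\infty\lesssim H^3\min_h\big(\mathrm{Appr}(h)+\mathrm{Estm}(h,D,\delta/3)\big).$$
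Without nesting, a max-norm guarantee fails for an uninteresting reason: two candidates may disagree at a state that is never sampled. We therefore charge the learner only for start distributions that the data cover. The following is the usual concentrability condition (Munos, 2003; Chen & Jiang, 2019), stated for discounted occupancies.

**Definition 1.** A distribution $\nu$ is *$C$-covered* if $d^\pi_\nu\le Cp$ pointwise for every policy $\pi$. Let
$$\mathrm{Loss}_C(\pi)=\sup_{\nu\ C\text{-covered}}\ \mathbb E_{s\sim\nu}[V^*(s)-V^\pi(s)],$$
with value zero if there is no such $\nu$.

This is at most the max-norm loss, so our lower bounds apply to that loss too. The central quantity of the paper is
$$\Gamma=\sqrt C+C\sqrt{\frac{|S|}{n\log n}} .$$

In the lower bounds, a *learner* is any randomized map from datasets to stationary, possibly stochastic, policies. It knows the candidates and all numerical parameters, and it need not return a candidate's policy.

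**Definition 2.** A *simple $\eta$-instance* consists of an MDP with two actions, a distribution $p$, and two abstractions with three abstract states each. Every abstract state-action pair must have probability at least $1/10$ under $p$, and $\min\{\mathrm{Appr}(h_1),\mathrm{Appr}(h_2)\}\le\eta$.

On such an instance, both candidates have estimation error of order $H/\sqrt n$, whatever $|S|$ is.

## 3. Bounding the Loss of Every Learner

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\gamma\ge1/2$, $C\ge50$, $\eta>0$, $n\ge c_0$ and $|S|\ge c_0n\log n$. There are abstractions $h_1,h_2$ of $S$ such that every learner using $n$ transitions has*
$$\mathbb E\,\mathrm{Loss}_C\ \ge\ c_1\min\{H,\ H\Gamma\eta\}$$
*on some simple $\eta$-instance with these abstractions.*

The proof is in Appendix A. Here we describe the construction and its main tool.

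### 3.1. Intuition of the Construction

There are three absorbing states: $s_+$ pays 1, $s_-$ pays 0, and $s_?$ is almost never sampled. All other states are *decision states*. At a decision state the agent can wait or gamble, and a gamble may lead to an absorbing state.

Both abstractions merge all the decision states. In addition, $h_1$ merges $s_?$ with $s_+$, and $h_2$ merges it with $s_-$. In World 1 the state $s_?$ pays 1, and in World 2 it pays 0.

Many decision states are *light*, meaning that each is sampled with small probability. A light state has one of two equally likely kinds. Its gamble leads to $(s_+,s_-,s_?)$ with the following probabilities.

| | planted | not planted | average |
|---|---|---|---|
| World 1 | $(2\rho,\rho,0)$ | $(0,\rho,2\rho)$ | $(\rho,\rho,\rho)$ |
| World 2 | $(\rho,2\rho,0)$ | $(\rho,0,2\rho)$ | $(\rho,\rho,\rho)$ |

In World $\omega$, the two kinds are equivalent under $h_\omega$. Planted states never reach $s_?$, so a start distribution on them can be covered. At these states, gambling is right in World 1 and wrong in World 2.

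A single sample of a light state has the same law in both worlds. The evidence lies in states sampled more than once. To erase it we add *decoys*: a few states that are sampled much more often, and whose outcome probabilities are within $\rho/L$ of the average. Decoys cost only $O(H\rho/L)$ in approximation error. The question is how large $L$ can be.

### 3.2. The Masking Lemma

We describe a state by a *type* $(\lambda,v)$. Here $\lambda>0$ is a sampling rate, and $v$ is the vector of means of independent Poisson counts, one for each kind of observation at that state.

**Lemma 1.** *Let $\theta$ be a probability vector, and let $e_1,e_2$ satisfy $|e_\omega|\le\theta$ coordinatewise. Let $L\ge1$. Let $Y\in[-L,L]$ be a random variable of mean zero with $\theta+Ye_\omega\ge0$ for $\omega=1,2$. Let $k\ge1$ be an integer, and let $q>0$ satisfy $qkL\le1/400$.*

*There are distributions $\Pi_1,\Pi_2$ on types such that, under $\Pi_\omega$:*

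1. *With probability $1/2$ the type is* light*: $\lambda=q$ and $v=q(\theta+Ye_\omega)$.*
2. *Otherwise it is a* filler*, with $\lambda=q$ and $v=q\theta$, or a* decoy*, with $\lambda\ge q$ and $v=\lambda(\theta+te_j)$ for some $|t|\le1$ and $j\in\{1,2\}$.*
3. *$\mathbb E[\lambda\,\mathbf 1\{\text{decoy}\}]\le768\,kq^2L^2$.*

*Moreover, $\mathbb E\lambda$ is the same under both distributions, and the two laws of the count vector are within total variation distance $8\cdot2^{-k}\,\mathbb E\lambda$.*

We will take $k\approx\log n$. Coverage requires $q\approx n/(C|S|)$. The decoys fit in a dataset of size $n$ as long as $|S|kq^2L^2\lesssim n$, which allows $L\approx\Gamma$.

### 3.3. Extension to Trajectory Data

In Theorem 1 the start distribution is not revealed, and $p$ need not be generated by a policy. The data also contain no trajectories, so importance sampling is unavailable. The next theorem removes all three restrictions, at a cost polynomial in $H$ and for a bounded range of $n$.

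**Theorem 2.** *Let $H$ be an integer larger than an absolute constant, let $\eta\in(0,1]$, and suppose*
$$1\le n\le\min\{\eta^2\bar S/H^5,\ 2^{\sqrt H/20}\}.$$
*There is a state space of size at most $\bar S$, with a known start state $s_0$, two actions, and two abstractions of size at most $2H$, for which the following holds. For every learner that sees $n$ length-$H$ trajectories of the uniformly random policy from $s_0$, some MDP satisfies:*

1. *$\min\{\mathrm{Appr}(h_1),\mathrm{Appr}(h_2)\}\le\eta$, and $s_0$ is $O(H)$-covered, where $p$ is the occupancy of the random policy.*
2. *Each abstract state-action pair appears in a trajectory with probability at least $1/16$.*
3. *The learner's policy $\pi$ has $\mathbb E[V^*(s_0)-V^\pi(s_0)]\ge1/100$.*

The proof is in Appendix B. To see what the theorem excludes, suppose that a learner guaranteed expected loss
$$H^b\Big(\min_h\mathrm{Appr}(h)+\sqrt{|S|^{1-c}/n}\Big)$$
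on these instances, for constants $b>0$ and $c\in(0,1]$. Take $\eta=H^{-b}/400$, let $\bar S$ be a large enough fixed power of $H$, and let $n=\lfloor\eta^2\bar S/H^5\rfloor$. For large $H$ the guarantee is below $1/100$, a contradiction.

Thus a polynomial saving in $|S|$ forces a super-polynomial dependence on the horizon. This is the form in which we confirm the suspicion of JKS. We do not claim that the dependence must be $2^{\Omega(H)}$.

## 4. Proposed Algorithm and Theoretical Analysis

We return to i.i.d. transitions and let $\mathcal H$ be any finite set of abstractions. The algorithm computes each $Q_h$ from a dataset $D$ and scores it on an independent dataset $D'$. Each dataset has $n$ tuples.

**Definition 3.** Fix $Q$ with values in $[0,H]$. Suppose that the pair $z=(s,a)$ occurs $n_z$ times in a sample, with normalized errors $\xi_i=(r_i+\gamma V_Q(s_i')-Q(z))/H\in[-1,1]$. For an integer $k\ge1$, define
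$$U_z=\frac{\sum_{i\ne j}\xi_i\xi_j}{n_z(n_z-1)},\qquad
T(Q)=\sum_{z:\,n_z\ge2}n_z\Big[1+(-1)^{n_z}\binom{k}{n_z-1}\Big]U_z .$$

**Algorithm 1** CompareRepeats$(D,D',\mathcal H)$

> **let** $k=\lceil(\log_2n)/20\rceil$, and draw $m\sim\mathrm{Poisson}(n/2)$
>
> **for** $h\in\mathcal H$, compute $Q_h$ from $D$, and $T(Q_h)$ from the first $\min\{m,n\}$ tuples of $D'$
>
> **output** an abstraction $\hat h$ minimizing $T(Q_h)$, and a deterministic greedy policy $\hat\pi$ of $Q_{\hat h}$

The algorithm needs neither $p$, $C$, nor the approximation errors.

### 4.1. Intuition of the Algorithm

Write $b_Q=(BQ-Q)/H$. Whenever $z$ is repeated, $U_z$ is an unbiased estimate of $b_Q(z)^2$.

If we weighted $U_z$ by $n_z$ alone, a pair with expected count $\lambda$ would receive expected weight of order $\min\{\lambda,\lambda^2\}$. Rare pairs would be underweighted, which is what the decoys exploit. The alternating binomial correction raises the expected weight to at least order $\min\{\lambda,k\lambda^2\}$. It also multiplies the noise by about $2^k$, so we can afford $k$ of order $\log n$. Theorem 1 shows that the resulting factor cannot be improved.

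### 4.2. Theoretical Analysis

**Theorem 3.** *Let $n\ge2$, $\delta\in(0,1)$ and $\iota=\log(8|\mathcal H|/\delta)$. With probability at least $1-\delta$, simultaneously for all $C\ge1$,*
$$\mathrm{Loss}_C(\hat\pi)\lesssim H\Gamma\Big(\min_{h\in\mathcal H}\Big[\mathrm{Appr}(h)+H\,\mathrm{Estm}\big(h,D,\tfrac{\delta}{2|\mathcal H|}\big)\Big]+H\iota^{1/4}n^{-1/5}\Big).$$

The coefficient of $\mathrm{Appr}$ matches Theorem 1 in $H$, $C$, $|S|$ and $n$. We do not claim that the additive terms are optimal.

**Corollary 1.** *There is an absolute constant $c_2$ with the following property. Fix $\gamma\ge1/2$, $C\ge50$, $\eta>0$ and $\varepsilon$ with $c_2HC\eta\le\varepsilon\le H/c_2$. For all sufficiently large $|S|$, the number of transitions needed for $\mathbb E\,\mathrm{Loss}_C\le\varepsilon$ on all simple $\eta$-instances is*
$$\Theta\Big(\Big(\frac{HC\eta}{\varepsilon}\Big)^2\frac{|S|}{\log|S|}\Big).$$

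We use two lemmas, whose proofs are in Appendix C. Let $\lambda_z=np(z)/2$. Let $\bar T(Q)$ be the expectation of the statistic on an untruncated sample of size $\mathrm{Poisson}(n/2)$.

**Lemma 2.** *$\bar T(Q)=\sum_z\kappa(\lambda_z)b_Q(z)^2$, where $\min\{\lambda,k\lambda^2\}\lesssim\kappa(\lambda)\le2\lambda$.*

**Lemma 3.** *Suppose $\iota\le n/8$. Given $D$, with probability at least $1-\delta/2$, every $h\in\mathcal H$ satisfies $|T(Q_h)-\bar T(Q_h)|\lesssim n^{3/5}\sqrt\iota$.*

*Proof of Theorem 3.* If $\iota>n/8$, the claim follows from $\mathrm{Loss}_C\le H$. Otherwise, work on the event that Lemma 3 holds and that (1) holds for every $h$ with confidence parameter $\delta/(2|\mathcal H|)$.

Write $Q=Q_{\hat h}$. Since $\sum_z\kappa(\lambda_z)\le n$, the choice of $\hat h$ gives, for every $h$,
$$\sum_z\kappa(\lambda_z)b_Q(z)^2\le n\|b_{Q_h}\|_\infty^2+O(n^{3/5}\sqrt\iota).\tag{2}$$

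Let $\nu$ be $C$-covered. For any policy $\pi$, telescoping gives
$$\mathbb E_\nu V^\pi=\mathbb E_\nu Q(s,\pi)+H\,\mathbb E_{d^\pi_\nu}[r+\gamma Q(s',\pi)-Q(s,a)]\le\mathbb E_\nu V_Q+H^2\,\mathbb E_{d^\pi_\nu}b_Q,$$
with equality for $\pi=\hat\pi$ (cf. Xie & Jiang, 2020). With $\pi^*$ a deterministic optimal policy, it follows that
$$\mathbb E_\nu[V^*-V^{\hat\pi}]\le H^2\big(\mathbb E_{d_\nu^{\pi^*}}|b_Q|+\mathbb E_{d_\nu^{\hat\pi}}|b_Q|\big).\tag{3}$$

Let $d$ be either of these two occupancies. It is supported on at most $|S|$ pairs, and $d(z)\le2C\lambda_z/n$. By Lemma 2,
$$\sum_z\frac{d(z)^2}{\kappa(\lambda_z)}\lesssim\sum_z\Big(\frac{d(z)^2}{\lambda_z}+\frac{d(z)^2}{k\lambda_z^2}\Big)\le\frac{2C}n+\frac{4C^2|S|}{kn^2}\lesssim\frac{\Gamma^2}n .$$
The Cauchy–Schwarz inequality and (2) now give
$$\mathbb E_d|b_Q|\lesssim\Gamma\big(\|b_{Q_h}\|_\infty+\iota^{1/4}n^{-1/5}\big).$$
Substitute this in (3) and apply (1). □

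*Proof of Corollary 1.* Let $n=\lfloor c(HC\eta/\varepsilon)^2|S|/\log|S|\rfloor$, so that $\log n/\log|S|\to1$.

If $c$ is small and $c_2$ is large, Theorem 1 applies and gives expected loss above $\varepsilon$. Fewer samples cannot help, since a learner may discard data.

If $c$ is large, use Theorem 3 with $\delta=\varepsilon/(4H)$. With probability tending to one, $n^h(D)\ge n/20$ for both candidates, so the additive terms are eventually below $\eta$. Outside an event of probability $\delta+o(1)$, the loss is $O(H\sqrt C\eta+\varepsilon/\sqrt c)\le\varepsilon/2$. On that event it is at most $H$. □

## 5. Related Work

Table 1 summarizes the closest results.

*Table 1.* Dependence of selection guarantees on the primitive state space.

| | Candidates | Coverage | Dependence on $\lvert S\rvert$ |
|---|---|---|---|
| JKS (2015) | nested approximate abstractions | abstract counts | none |
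| Lee et al. (2022) | nested function classes | concentrability | none |
| Xie & Jiang (2021) | arbitrary value functions | pushforward concentrability | none |
| Foster et al. (2022) | two value functions, one exact | concentrability | $\Omega(\lvert S\rvert^{1/3})$ |
| Corollary 1 | two approximate abstractions | concentrability | $\Theta(\lvert S\rvert/\log\lvert S\rvert)$ |

### 5.1. Selection Algorithms

Farahmand & Szepesvári (2011) select by estimated Bellman residual, with a guarantee that depends on an auxiliary regressor. Algorithm 1 instead uses double sampling (Baird, 1995) at whichever pairs happen to repeat.

Xie & Jiang (2021) compare arbitrary candidates in pairs. Their coverage condition requires every transition distribution to be dominated by the data, and our hard instances violate it. Related selection procedures for policy evaluation appear in Liu et al. (2025) and van der Laan et al. (2026).

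### 5.2. Lower Bounds in Batch RL

Modi et al. (2020) show that selection among very many abstractions is hard, and Lee et al. (2022) discuss why nesting is needed for general function classes. Our bounds use two small abstractions.

We take from Foster et al. (2022) the idea of hiding a planted set among states that are sampled but not reachable. Their $|S|^{1/3}$ bound holds with a known start state, which we obtain only in Theorem 2.

Jia et al. (2024) prove hardness of policy evaluation from trajectories when the target policy is covered. We borrow their device of inserting long stretches in which the behavior policy is very likely to erase hidden information. Their argument makes the state space so large that states do not repeat. Near-linear bounds have to deal with repetitions, which is the purpose of Lemma 1.

### 5.3. Distribution Testing

Poissonization, moment matching and its duality with polynomial approximation are the standard route to rates of the form $|S|/\log|S|$ (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). Hiding light elements behind heavy ones goes back to closeness testing (Batu et al., 2000). Our alternating weights are related to the smoothed estimators of Orlitsky et al. (2016).

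The closest analogue of Corollary 1 is the tolerant testing bound of Canonne et al. (2022), which also contains a squared ratio of tolerances. Their tolerance is an $\ell_1$ average. Ours must hold at every state, so Lemma 1 matches moments jointly in the unknown sampling rate and the size of the error.

## 6. Conclusion

The refinement assumption of JKS cannot simply be dropped. Under concentrability alone, and in the regime of Theorem 1, the optimal multiplier of approximation error for arbitrary candidates is of order $HC\sqrt{|S|/(n\log n)}$. Complete trajectories do not permit a polynomial saving in $|S|$ at polynomial cost in the horizon. We have not determined the best additive terms in Theorem 3 or the best power of $H$ in Theorem 2.

## A. Proof of Theorem 1

We first prove the masking lemma. It uses two classical facts about a polynomial $g$ of degree at most $j$.

- *Markov's inequality:* on $[0,\Lambda]$, $\|g'\|_\infty\le(2j^2/\Lambda)\|g\|_\infty$.
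- *Chebyshev's growth bound:* for $L\ge1$, $\max_{[-L,L]}|g|\le(2L)^j\max_{[-1,1]}|g|$.

*Proof of Lemma 1.* Put $\Lambda=k/24$, $\mu=2k^2/\Lambda=48k$ and $\lambda_*=1/(2\mu)$. Then $q\mu L\le1/8$ and $q\le\lambda_*<\Lambda$. Let $\Omega=[\lambda_*,\Lambda]\times[-1,1]$.

Let $\mathcal F$ be the space of polynomials $f(\lambda,t)=\sum_{j=1}^k\lambda^jf_j(t)$ with $\deg f_j\le j$. Define
$$\ell(f)=\mathbb Ef(q,Y)-f(q,0).$$

**Bounding $\ell$.** Suppose that $|f/\lambda|\le1$ on $\Omega$. Fix $|t|\le1$, and let $F$ be the maximum modulus of the polynomial $\lambda\mapsto f(\lambda,t)/\lambda$ on $[0,\Lambda]$. Markov's inequality gives $F\le1+\lambda_*\mu F$, so $F\le2$.

Applying Markov's inequality $j-1$ times gives $|f_j(t)|\le2\mu^{j-1}$ for $|t|\le1$. Hence $|f_j|\le2\mu^{j-1}(2L)^j$ on $[-L,L]$. The term $j=1$ contributes nothing to $\ell$, because $f_1$ is affine and $\mathbb EY=0$. Therefore
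$$|\ell(f)|\le\frac4\mu\sum_{j\ge2}(2q\mu L)^j\le32\mu q^2L^2 .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $\Omega$ with $|\tau|(\Omega)\le32\mu q^2L^2$ and $\ell(f)=\int(f/\lambda)\,d\tau$ for all $f\in\mathcal F$. Put $d\sigma=d\tau/\lambda$, with Jordan decomposition $\sigma=\sigma_+-\sigma_-$. Then
$$\ell(f)=\int f\,d\sigma,\qquad\int\lambda\,d|\sigma|\le32\mu q^2L^2,\qquad|\sigma|(\Omega)\le64(q\mu L)^2\le1 .$$

**The two distributions.** Say that $(\lambda,t)$ *in direction $j$* is the type with rate $\lambda$ and $v=\lambda(\theta+te_j)$. Let $\Pi_\omega$ be the sum of four parts:

- half the law of $(q,Y)$, in direction $\omega$;
- $\sigma_-/2$, in direction $\omega$;
- $\sigma_+/2$, in the other direction;
- the remaining mass, on the filler.

The second and third parts are the decoys. Properties 1–3 follow, and $\lambda$ has the same law under both distributions.

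Let $\phi$ be a polynomial of degree at most $k$ with $\phi(0)=0$. The functions $f^{(j)}(\lambda,t)=\phi(\lambda(\theta+te_j))$ belong to $\mathcal F$. Using $\ell(f^{(\omega)})=\int f^{(\omega)}d\sigma$, the first three parts of $\Pi_\omega$ contribute
$$\tfrac12\Big(\phi(q\theta)+\int f^{(1)}d\sigma_++\int f^{(2)}d\sigma_+\Big)$$
to $\mathbb E\phi(v)$. This does not depend on $\omega$, and neither does the filler's contribution. So the moments of $v$ agree through degree $k$.

**Total variation.** Write $|v|$ for the sum of the coordinates of $v$. We always have $|v|\le k/12$, and $\mathbb E|v|\le2\mathbb E\lambda$. In multi-index notation, a count vector $x$ has probability
$$\mathbb E\,\frac{e^{-|v|}v^x}{x!}=\sum_{l\ge0}\mathbb E\,\frac{(-|v|)^lv^x}{l!\,x!}.$$
The terms with $l+|x|\le k$ agree under $\Pi_1$ and $\Pi_2$. Under either distribution, the absolute values of the other terms sum, over $l$ and $x$, to at most
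$$\mathbb E\sum_{j>k}\frac{(2|v|)^j}{j!}\le\mathbb E\Big[2|v|\sum_{i\ge k}\Big(\frac{2e|v|}{i}\Big)^i\Big]\le4\cdot2^{-k}\,\mathbb E|v| .$$
The stated bound follows. □

*Proof of Theorem 1.* Let $N=|S|-4$, and set
$$k=\lceil\log_2(1600n)\rceil,\quad q=\frac{50n}{CN},\quad L=\frac{C}{20000}\sqrt{\frac N{kn}},\quad\rho=\min\Big\{\frac1{3H},\frac{\eta L}{2H}\Big\}.$$
For large $c_0$ we have $L\ge1$, $L\gtrsim\Gamma$ and $qkL=\sqrt{kn/N}/400\le1/400$.

**The instances.** The decision states are $0,\dots,N$. The absorbing states and the abstractions are those of Section 3.1. At a decision state both actions pay $1/2$, and waiting leaves the state unchanged.

There are five possible observations at a decision state: a gamble leading to $s_+$, to $s_-$, to $s_?$, or back to the same state; and a wait. Apply Lemma 1 with $Y$ uniform on $\{-L,L\}$ and
$$\theta=\tfrac12(\rho,\rho,\rho,1-3\rho,1),\quad e_1=\tfrac{\rho}{2L}(1,0,-1,0,0),\quad e_2=\tfrac{\rho}{2L}(0,1,-1,0,0).$$

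In World $\omega$, draw the types of states $1,\dots,N$ independently from $\Pi_\omega$. Give state 0 the type $(n,n\theta)$. The gamble probabilities at state $i$ are the first four coordinates of $2v_i/\lambda_i$. A state is *planted* if it is light with $Y=L$.

Give $s_+$ and $s_-$ rate $n$ each, and give $s_?$ rate $1/100$. Let $W$ be the sum of all rates. The distribution $p$ picks a state in proportion to its rate, and then a uniform action.

**Approximation error.** In World 1, the reward error of $h_1$ is zero. A gamble at state $i$ reaches $\{s_+,s_?\}$ with probability $2\rho-u_i$ and $s_-$ with probability $\rho+u_i$. Here $u_i=0$ except at decoys in direction 2, where $|u_i|\le\rho/L$. Thus $\epsilon_T^{h_1}\le4\rho/L$ and $\mathrm{Appr}(h_1)\le2H\rho/L\le\eta$. World 2 is symmetric.

**Coverage.** The light states and fillers have total rate at most $Nq\le n$. The expected total rate of the decoys is at most $768Nkq^2L^2\le n/200$.

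Let $\mathcal G$ be the event that the decoys have total rate at most $n/2$ and that at least $N/5$ states are planted. By Markov's and Hoeffding's inequalities, $\Pr(\mathcal G^c)\le0.015$ for large $c_0$.

On $\mathcal G$ we have $W\le5n$. Every abstract pair then has probability at least $1/10$, so the instance is a simple $\eta$-instance. Let $\nu$ be uniform on the planted states. From a planted state $i$, only $i$, $s_+$ and $s_-$ are reachable. For every policy,
$$d_\nu^\pi(i,a)\le\frac5N\le\frac{Cq}{2W}=Cp(i,a).$$
Also $Cp(s_\pm,a)\ge1$. Hence $\nu$ is $C$-covered.

**Cost of a mistake.** Suppose that a policy gambles with probability $\pi_i$ at a planted state $i$. Its Bellman equation gives
$$V^\pi(i)=\frac H2\pm\frac{\gamma\rho H^2}2\cdot\frac{\pi_i}{1+3\gamma\rho H\pi_i},$$
with the plus sign in World 1. The last fraction has derivative at least $1/4$ in $\pi_i\in[0,1]$.

Put $\mathrm{err}_i=1-\pi_i$ in World 1 and $\mathrm{err}_i=\pi_i$ in World 2. Let $X=N^{-1}\sum_{i\text{ planted}}\mathrm{err}_i\in[0,1]$. On $\mathcal G$,
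$$\mathrm{Loss}_C(\pi)\ge\rho H^2X/16.\tag{4}$$

**Indistinguishability.** Draw $\mathrm{Poisson}(W)$ tuples, shuffle them, and give the first $n$ to the learner. Since $W\ge3n$, there are too few with probability at most $0.005$; in that case use a fixed policy.

The count vectors of states $1,\dots,N$ are independent, with the laws in Lemma 1. Their joint laws in the two worlds are within $8\cdot2^{-k}N\mathbb E\lambda\le16n2^{-k}\le0.01$. The remaining data are independent of these counts, and differ between worlds only if $s_?$ is sampled. So the two experiments are within total variation $0.02$.

Call $i\in\{1,\dots,N\}$ *unseen* if all its counts are zero. The expected fraction of unseen states is at least $e^{-q}/2\ge0.49$. By independence across states, given all the data and the learner's randomness, an unseen state is planted with probability at least $e^{-q}/4\ge1/5$. The two worlds' values of $\mathrm{err}_i$ sum to one, so
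$$\mathbb E_1X+\mathbb E_2X\ge(0.49-0.02)/5=0.094.$$

One world therefore has $\mathbb EX\ge0.047$. Discarding $\mathcal G^c$ and the event of too few tuples costs at most $0.02$. By (4), some instance in $\mathcal G$ has expected loss at least $\rho H^2/640\gtrsim\min\{H,H\Gamma\eta\}$. □

## B. Proof of Theorem 2

Throughout, $o(1)$ refers to $H\to\infty$, uniformly in the other parameters. Set
$$K=\lfloor\sqrt H\rfloor-1,\quad N=\lfloor\bar S/(2H)\rfloor,\quad k=\lceil\sqrt H\rceil,\quad q=20nK/N,$$
$$L=H/\eta,\quad\rho=\frac1{24K},\quad\beta=2\rho,\quad\alpha_j=\tfrac12\big(\tfrac{15}{16}\big)^j .$$
The hypothesis gives $N\ge nH^4/(3\eta^2)$. Hence
$$KkqL^2\le60k/H=o(1).\tag{5}$$

**Types.** Apply Lemma 1 with $Y=L(Z-\beta)$, where $Z\sim\mathrm{Bernoulli}(\beta)$, and
$$\theta=\tfrac12(1,\rho,\rho,1-2\rho),\quad e_1=\tfrac1{2\beta L}(1,\rho,0,-\rho),\quad e_2=\tfrac1{2\beta L}(1,0,\rho,-\rho).$$
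Its hypotheses hold for large $H$, since then $\beta L\ge1$. Write $v=(v^0,v^+,v^-,v^?)$. The last three coordinates always sum to $\lambda/2$.

There are $K$ *blocks*, each with $N$ *tracks*. In World $\omega$, all tracks have independent types from $\Pi_\omega$. In block $j$, define two distributions on tracks, $p_j(i)\propto\lambda_i$ and $d_j(i)\propto v_i^0$. The *outcome* of track $i$ is $o\in\{+,-,?\}$ with probability $2v_i^o/\lambda_i$.

A track is *planted* if it is light with $Z=1$. Such a track has $v^0=q/(2\beta)$, and its outcome is $?$ with probability at most $1/2$. The other light tracks have $v^0=0$.

**The MDP.** Layer 0 contains $s_0$. Each block then occupies $K$ consecutive layers. Each of these layers contains copies of $s_+$, $s_-$ and the block's $N$ tracks. Layer $K^2+1$ contains $s_+$, $s_-$ and $s_?$. We regard $s_?$ as the only track of a block numbered $K+1$. This layer leads to an absorbing state with no reward. The total number of states is at most $\bar S$.

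The two actions are as follows.

- *Restart* moves to the next layer. If that layer belongs to block $j$, the new state is a track drawn from $p_j$ with probability $\alpha_j$. Otherwise it is uniform on $\{s_+,s_-\}$.
- *Continue* at $s_0$ leads to a track drawn from $d_1$. Within a block, it leads to the next copy of the current state. From the last layer of block $j$, it changes $s_+$ to $s_-$, or the reverse, with probability $\rho$. From a track in that layer, it draws the track's outcome. Outcomes $+$ and $-$ lead to $s_+$ and $s_-$, and outcome $?$ leads to a track drawn from $d_{j+1}$.

We first define nominal rewards. At $s_0$ they are zero. In layers $1,\dots,K^2$, continuing pays 1 and restarting pays 0. In the last layer, $s_+$ pays 1 and $s_-$ pays 0, while $s_?$ pays 1 in World 1 and 0 in World 2.

The actual reward in layer $t$ is $\gamma^{K^2+1-t}$ times the nominal reward. The discounted return is then the nominal total multiplied by $\gamma^{K^2+1}\ge1/4$.

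**Approximation error.** Both abstractions record the layer. Within a layer, $h_1$ merges the tracks with $s_+$, and $h_2$ merges them with $s_-$.

In World $\omega$, the abstraction $h_\omega$ is exact except for continuing at the end of a block. There the probability of switching between its two classes is within $\rho/(\beta L)=1/(2L)$ of $\rho$. Hence $\epsilon_T^{h_\omega}\le2/L$ and $\mathrm{Appr}(h_\omega)\le\eta$.

**The first decision.** After $s_0$ it is optimal always to continue, because a restart loses 1 and can gain at most 1 in the last layer.

In World 1, continuing at $s_0$ gives expected final nominal reward at least $1-2K\rho=11/12$. Restarting at $s_0$ reaches $s_-$ with probability at least $1/4$, so it gives at most $3/4+K\rho=19/24$. By symmetry, restarting is better by at least $1/8$ in World 2. A wrong first action therefore costs at least $1/32$ in discounted value.

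**Coverage.** Let $\mathcal G$ be the event that every block has at least $0.4\beta N$ planted tracks and total decoy rate at most $0.1Nq$. The mean number of planted tracks is $\beta N/2$. By a Chernoff bound, Markov's inequality and (5), $\Pr(\mathcal G)=1-o(1)$.

On $\mathcal G$, the planted tracks contribute at least $0.2Nq$ to $\sum_iv_i^0$. The fillers contribute at most $0.5Nq$, and the decoys at most $0.1Nq$. So a track drawn from $d_j$ is planted with probability at least $1/4$, and its outcome is $?$ with probability at most $7/8$. Also $v_i^0\le\lambda_i/(2\beta)$ and $\sum_i\lambda_i\le1.1Nq$, which gives $d_j\le33Kp_j$.

Fix any policy, and let $P_j$ be the probability that it enters block $j$ through a draw from $d_j$. It restarts onto a track of block $j$ with probability at most $K\alpha_j$. Thus
$$P_1\le1,\qquad P_{j+1}\le\tfrac78P_j+K\alpha_j .$$
By induction, $P_j\le16K\alpha_j$. At any layer of block $j$, the policy therefore occupies track $i$ with probability at most
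$$P_jd_j(i)+K\alpha_jp_j(i)\le529K^2\alpha_jp_j(i).\tag{6}$$

The random policy visits that state and takes a given action with probability at least $\alpha_jp_j(i)/4$, by restarting in the preceding layer. It visits every other state-action pair with probability at least $1/16$. Since the MDP is layered, the same ratios hold for discounted occupancies. This proves parts 1 and 2 for every instance in $\mathcal G$.

**Indistinguishability.** Suppose we are given the Poisson counts of all tracks. By (5), $\mathbb E\lambda\le2q$. By Lemma 1, the laws of the counts in the two worlds are within
$$KN\cdot8\cdot2^{-k}\cdot2q=320nK^22^{-k}=o(1).$$
We now simulate the $n$ trajectories from these counts, without knowing the instance.

For each block $j\le K$, shuffle the observations of coordinate 0 into one list and the remaining observations into another. Given the instance and the list lengths, the first list consists of independent draws from $d_j$. The second consists of independent draws from $p_j$, each with an independently drawn outcome attached.

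Run the random policy, consuming a fresh entry of the appropriate list whenever a track must be drawn. If a track entered by a restart is followed past the end of its block, use its attached outcome. All other transitions and rewards are known, except the reward at $s_?$.

On $\mathcal G$, the simulation can fail in only three ways.

1. *A list runs out.* The two lists of a block need at most $n$ and $nK$ entries. Their lengths are Poisson with means at least $4nK$ and $10nK$. Over all blocks, this failure has probability $o(1)$.
2. *A track drawn from $d_j$ needs an outcome.* This requires continuing at all $K$ layers of the block, which has total probability at most $nK2^{-K}=o(1)$.
3. *A trajectory reaches $s_?$.* By (6), this has probability at most $529nK^2\alpha_{K+1}$. This is $o(1)$, because $\log_2(16/15)>1/20$.

So the simulated and true trajectories can be coupled to agree with probability $1-o(1)$. The laws of the trajectory data in the two worlds are therefore within $o(1)$, and remain so after conditioning each world on $\mathcal G$.

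The two worlds have opposite optimal first actions. On some instance in $\mathcal G$, the learner thus takes the wrong one with probability at least $1/2-o(1)$. Its expected loss is at least $1/64-o(1)\ge1/100$. □

## C. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The count $n_z$ is Poisson with mean $\lambda_z$, and $\mathbb E[U_z\mid n_z]=b_Q(z)^2$ when $n_z\ge2$. The weight in Definition 3 vanishes at $n_z=0$ and $n_z=1$. For $J\sim\mathrm{Poisson}(\lambda)$ we have $\mathbb E[J\phi(J-1)]=\lambda\mathbb E\phi(J)$. Hence the expected weight is
$$\kappa(\lambda)=\lambda\big(1-e^{-\lambda}\mathcal L_k(\lambda)\big),\qquad\mathcal L_k(\lambda)=\sum_{j=0}^k\binom kj\frac{(-\lambda)^j}{j!}.$$

Here $\mathcal L_k$ is the Laguerre polynomial. Its integral representation (Szegő, 1975, §5.4) states that
$$e^{-\lambda}\mathcal L_k(\lambda)=\mathbb E\,J_0\big(2\sqrt{\lambda G}\big),$$
where $G$ has density $t^ke^{-t}/k!$ on $(0,\infty)$, and $J_0(x)=\frac1\pi\int_0^\pi\cos(x\sin\varphi)\,d\varphi$ is the Bessel function. Since $|J_0|\le1$, we get $\kappa(\lambda)\le2\lambda$.

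The ratio $(1-J_0(x))/\min\{1,x^2\}$ is positive and continuous on $(0,\infty)$. It tends to $1/4$ at zero and to $1$ at infinity, so it is bounded below by a positive constant. By the Paley–Zygmund inequality, $\Pr(G\ge k/2)\ge1/8$. Hence $\kappa(\lambda)\gtrsim\lambda\min\{1,k\lambda\}$. □

*Proof of Lemma 3.* Set $U_z=0$ when $n_z\le1$. Add one observation $\xi$ to a pair that already has observations, with mean $\bar\xi$. This changes $n_zU_z$ by $2\xi\bar\xi-U_z$, which has magnitude at most 3. Adding a first observation changes nothing.

The binomial part of the pair's contribution always has magnitude at most $(k+1)2^k$. So adding one tuple changes $T$ by at most
$$\Delta=3+2(k+1)2^k=O(n^{1/10}),$$
and replacing one tuple changes it by at most $2\Delta$.

By Bernstein's inequality, $|m-n/2|\le\sqrt{2n\iota}\le n/2$ except with probability $2e^{-\iota}$. On this event $m\le n$, so no truncation occurs.

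Given such an $m$, McDiarmid's inequality puts each $T(Q_h)$ within $\Delta\sqrt{2n\iota}$ of its conditional mean, except with probability $2e^{-\iota}$. That conditional mean is a $\Delta$-Lipschitz function of the sample size. It is therefore within $\Delta(\sqrt{2n\iota}+\sqrt{n/2})$ of $\bar T(Q_h)$.

The total deviation is $O(n^{3/5}\sqrt\iota)$, and the total failure probability is at most $4|\mathcal H|e^{-\iota}=\delta/2$. □
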